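\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{A Logarithmic Threshold on the Number of Databases in Private Federated Learning with Top $r$ Sparsification in Both Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study federated learning on $N$ non-colluding databases, where each user uploads an $r$ fraction of the $P$ subpackets of a model and the downlink carries the $r'$ fraction that the most users updated. Permutation-based schemes find these subpackets by showing the databases how the users' updates overlap. We determine how many databases it takes to avoid this leakage.

For every fixed $d<N$, we give a zero-error scheme that is perfectly private over all users and rounds. Its writing cost is $r^{1-1/d}\log(2/r)$, its reading cost is $r'+2^{-\Omega(N)}$, and its storage is linear in the model size. These bounds hold up to factors polynomial in $N$ and in the bit length of a subpacket and its update count. One user per round reads interactively.

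Conversely, consider any zero-error scheme with one-shot, time-invariant uploads and a finite shared key, with $r\le1/4$ and at least $N/r$ users. Its reading traffic plus $N$ times its leakage per round is at least $\Omega(P/4^N)-O(N\log^2P)$ bits. Hence, as $r=r'\to0$ with short subpackets, many users and a large model, $\Theta(\log(1/r))$ databases are necessary and sufficient to bring both costs below $r^\alpha$, for each fixed $0<\alpha<1$.
\end{abstract}

\section{Introduction}
Federated learning (FL) \cite{FL} trains a model from updates that users compute on their own data. The updates are expensive to send, and they reveal much about the data \cite{leak}. Top $r$ sparsification addresses the first problem by sending a small fraction of the coordinates in each direction. The positions of those coordinates then become sensitive too.

Vithana and Ulukus \cite{VU,VUj} gave information theoretic schemes that sparsify both directions, with the model stored in non-colluding databases. All users relabel the positions by the same secret permutation. This keeps the uplink short, and it also makes the downlink selection possible: the databases count how often each permuted position was updated and send out the most popular ones. The privacy guarantee concerns one user in one round \cite[Theorem~1]{VUj}. Across users, a database sees every count up to relabeling, and the size of every overlap between the users' sets.

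Hiding positions on the uplink alone is well studied. Private writing \cite{JJ} and distributed point functions \cite{BGIK,BPP} do so with a constant number of databases, and \cite{TZT} does so with an offline phase. These tools do not select the downlink. Once the positions are hidden, no party knows which subpackets are popular. The usual remedy is a multiparty computation that processes every coordinate, e.g., \cite{select}, which brings back traffic proportional to the model size. It is therefore not clear whether sparsification in both directions is compatible with full privacy.

In this paper, we show that the answer depends on the number of databases $N$. Selecting the downlink privately and without error costs $2^{-\Theta(N)}$ bits per subpacket of the model, up to the polynomial factors and under the conditions of Section~\ref{main}. With short subpackets and many users, a constant number of databases is not enough, whatever the storage and the upload size. On the other hand, $O(\log(1/r))$ databases support a sparse uplink and a sparse downlink with no leakage and no shared key.

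The converse is a reduction from set disjointness in the number-on-the-forehead (NOF) model \cite{CFL}, for which we use the bound of Rao and Yehudayoff \cite{RY}. Boyle et al.\ \cite{HSS} earlier derived limits on homomorphic secret sharing from communication complexity. Our reduction also accounts for leakage and for a key shared by the users.

The main work is in the scheme. There are efficient NOF protocols for sums of coordinatewise functions \cite{Gro,BGKL,CS,Ham}. Those that allow large alphabets \cite{CS,Ham} need at least as many players as alphabet symbols, which here means more databases than users. They also need each piece of the input to be hidden from only one player, whereas our sparse uplink produces pieces hidden from several databases. We remove both restrictions for the functions that selection requires. We borrow from Grolmusz \cite{Gro} and from Chattopadhyay and Saks \cite{CS} the idea of shifting the inputs so that the terms nobody can compute vanish. Our version is continuous, so it can be iterated, and the user finds a good shift without revealing it.

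\section{Problem Formulation}\label{problem}
Logarithms are to base $2$, and $[N]=\{1,\dots,N\}$. A model $W$ with $L=P\ell$ parameters in $\mathbb F_q$, $q$ prime, is divided into subpackets $W_1,\dots,W_P\in\mathbb F_q^\ell$. It is stored in $N\ge2$ non-colluding databases. The numbers $Pr$ and $Pr'$ are positive integers, at most $P$.

In each round, $U$ users write. The input of user $u$ is a set $X_u\subseteq[P]$ of size $Pr$ and an update $\Delta_{u,p}\in\mathbb F_q^\ell$ for each $p\in X_u$, which is to be added to $W_p$. The \emph{count} of subpacket $p$ in the round is $c_p=|\{u:p\in X_u\}|$. We write
\begin{align}
b=\ell\log q+\log(U+1)
\end{align}
for the number of bits in a subpacket and its count. All random choices in a run of a scheme are discrete.

\emph{Initialization:} A coordinator gives the databases their initial storage and may give the users a common key $K$. The key takes finitely many values, is independent of the model, and may be correlated with the storage. The coordinator then leaves. In \cite{VU}, the key consists of the permutations.

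\emph{Writing phase:} Each user sends one message to each database. The $N$ messages are drawn with fresh private randomness from a distribution on a finite set. This distribution depends only on $u$, on the input of $u$ and on $K$, and it is the same in every round.

\emph{Reading phase:} After the writing phase, a user who knows only $K$, called the reader, exchanges messages with the databases. As usual, the earlier bits of the exchange determine who sends the next bit and when the exchange ends.

\emph{Correctness:} With probability one, the reader outputs a set $J\subseteq[P]$ of size $Pr'$ such that
\begin{align}
c_p\ge c_{p'},\qquad p\in J,\ p'\notin J,
\end{align}
together with the updated subpackets $W_p$, $p\in J$. This is the downlink rule used in the schemes of \cite{VU}.

\emph{Privacy:} Let $\mathcal V_n^{[T]}$ be everything that database $n$ receives from the initialization through round $T$. Let $X^{[T]}$ be the sets of all users in these rounds. A scheme has \emph{leakage at most $\epsilon$} if
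\begin{align}\label{leakage}
I(X^{[T]};\mathcal V_n^{[T]})\le\epsilon T
\end{align}
for all $n$, all $T$, and all distributions of the inputs, drawn independently of the initialization. It is \emph{perfectly private} if the distribution of $\mathcal V_n^{[T]}$ is the same for all initial models and all sequences of inputs. Perfect privacy protects the positions, the values and the model. As in \cite{VU}, nothing has to be hidden from the reader.

\emph{Costs:} Let $\mathcal U$ be the largest number of bits uploaded by a user in a writing phase. Let $\mathcal D$ be the largest number of bits exchanged in a reading phase, in both directions together. The writing and reading costs are $C_W=\mathcal U/(L\log q)$ and $C_R=\mathcal D/(L\log q)$. The storage cost is the number of bits that a database holds when a writing phase ends.

\section{Main Result}\label{main}
\begin{theorem}\label{ach}
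For every integer $d\ge1$ there is a $\gamma>0$ such that, for all $N>d$ and all values of the other parameters, there is a correct and perfectly private scheme without a key that has
\begin{align}
C_W&=O\big(N^3\,b\;r^{1-1/d}\log(2/r)\big),\\
C_R&=O\big(N^{d+5}\,b^2\,(r'+2^{-\gamma N})\big),\label{CR}
\end{align}
and storage cost $O(N^{d+1}bP)$. The implied constants depend only on $d$.
\end{theorem}

\begin{theorem}\label{conv}
There are absolute constants $c,C>0$ with the following property. Let $r\le1/4$ and $U\ge N/r$. Every correct scheme in the model of Section~\ref{problem} with leakage at most $\epsilon$ has $C_R\ge r'$ and
\begin{align}\label{tradeoff}
\mathcal D+N\epsilon\ \ge\ \frac{cP}{4^N}-CN\log^2P,
\end{align}
whatever its writing cost and storage cost.
\end{theorem}

\begin{corollary}\label{cor}
Fix $0<\alpha<1$. Let $r=r'\to0$ with $P\ge r^{-2}$, $U\ge r^{-1}\log(1/r)$ and $b=r^{-o(1)}$. The least $N$ for which a correct and perfectly private scheme has $C_R,C_W\le r^\alpha$ is $\Theta(\log(1/r))$. The bound $N\ge(\alpha/2-o(1))\log(1/r)$ holds even if $C_W$ is unrestricted and leakage $\epsilon\le r^\alpha P$ is allowed.
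\end{corollary}

\begin{IEEEproof}
For sufficiency, apply Theorem~\ref{ach} with $1-1/d>\alpha$ and $N=\lceil\gamma^{-1}\log(1/r)\rceil$. For necessity, we may assume $N\le\log(1/r)$, so that $U\ge N/r$. Since $\mathcal D\le bPC_R$, dividing \eqref{tradeoff} by $P$ gives $c4^{-N}\le(b+N)r^\alpha+O(Nr)=r^{\alpha-o(1)}$.
\end{IEEEproof}

\begin{remark}
In \cite{VU}, leakage is traded against storage, and the communication cost does not enter the trade-off. Theorem~\ref{conv} shows that this changes when all users and rounds are counted. Storage does not appear in \eqref{tradeoff}. For fixed $N$, either the reading traffic or the leakage per round is linear in $P$, with a constant that does not shrink with $r'$.
\end{remark}

\begin{remark}
Theorem~\ref{conv} remains valid if the databases may talk to each other in the reading phase, provided that those bits are counted in $\mathcal D$. Some restriction on $b$ is needed in Corollary~\ref{cor}. If subpackets are very long, then all $P$ counts cost less to download than the selected subpackets do.
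\end{remark}

\begin{remark}
Reading is one-way in \cite{VU}. In our scheme one reader per round interacts with the databases, and this interaction is included in $C_R$. Every other user can then obtain $J$ and $W_J$ from a one-way download of no greater size; see the end of Section~\ref{proofeval}.
\end{remark}

\begin{remark}
The scheme establishes the order of the threshold and is not practical as it stands. The constant $\gamma$ is very small, the public tables are obtained by the probabilistic method, and we do not bound local computation.
\end{remark}

\section{Proposed Scheme}\label{scheme}
The databases hold every count and every subpacket as a sum of $N^d$ pieces, each hidden from at most $d$ databases. This format allows short uploads. The reader finds a cutoff for the counts, and then downloads a short sketch of the subpackets above the cutoff. Both steps require sums of nonlinear functions of the hidden data, which Lemma~\ref{eval} provides.

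\subsection{Two Tools}
The first tool is a selective family \cite{CMS} with small sets.

\begin{lemma}\label{cells}
For $1\le k\le P$, there is a family of at most $17k\lceil\log(8P/k)\rceil$ subsets of $[P]$, called cells, each of size at most $\lceil P/k\rceil$, such that every nonempty $X\subseteq[P]$ with $|X|\le k$ meets some cell in exactly one point.
\end{lemma}

\begin{IEEEproof}
Take $g=\lceil\log(8P/k)\rceil$ independent uniformly random maps $[P]\to[16k]$. Fix $X$ of size $j\le k$. If no fiber of a map meets $X$ in exactly one point, then at least $j/2$ points of $X$ take a value already taken by an earlier point. This has probability at most $2^j(j/(16k))^{j/2}=(j/(4k))^{j/2}$. The probability that all $g$ maps fail on some $X$ is at most
\begin{align}
\sum_{j=1}^k\Big(\frac{3P}{j}\Big(\frac j{4k}\Big)^{g/2}\Big)^j\le\sum_{j\ge1}\Big(\frac{3P}{k2^g}\Big)^j<1 .
\end{align}
Fix maps for which this does not happen, and cut their fibers into parts of size at most $\lceil P/k\rceil$. Each map gives at most $16k+k$ parts.
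\end{IEEEproof}

We use two consequences.
\begin{itemize}
\item[(C1)] The points of any $X$ with $|X|\le k$ can be assigned to distinct cells that contain them. To do so, repeatedly take a cell that meets the remaining set in one point, assign that point to it, and remove the point.
\item[(C2)] Two different vectors in $\{0,1\}^P$ that differ in at most $k$ positions have different sums on some cell.
\end{itemize}

The second tool concerns an array $x=(x_a)_{a\in[N]^d}$ from a finite product set $\Omega$. Database $n$ knows $x_a$ whenever $n\notin\{a_1,\dots,a_d\}$. Put $e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. For $0\le i\le d$ and $V\subseteq[N]$, an \emph{$(i,V)$-phase} is a function
\begin{align}
\theta(x)=\sum_{a:\ a_1,\dots,a_i\notin V}\theta_a(x_a),
\end{align}
where the $\theta_a$ are arbitrary real functions. Let $\mathcal F_i(v,A)$ be the class of functions on $\Omega$ that can be written as a countable sum
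\begin{align}\label{class}
F(x)=\sum_j\alpha_j\,e(\theta^{(j)}(x)),\qquad\sum_j|\alpha_j|\le A,
\end{align}
where $\alpha_j\in\mathbb C$ and each $\theta^{(j)}$ is an $(i,V_j)$-phase with $|V_j|\ge v$. The class is closed under averages and under taking real parts. For $i=0$, a phase may involve all of $x$. For $i=d$, it can be computed by every database in $V_j$.

\begin{lemma}\label{eval}
For every $d$ there is an integer $\Gamma\ge2$ with the following property. Let $s=\lfloor N/\Gamma\rfloor\ge1$ and $\log|\Omega|\le2^s$. Let $F\in\mathcal F_0(N,2^s)$ be a public integer-valued function. Then the reader can compute $F(x)$ without error, for every $x$, by exchanging $O(N^{d+3})$ bits on a fixed schedule. Given $x$ and all earlier exchanges, each message that a database receives is uniformly distributed.
\end{lemma}

We prove Lemma~\ref{eval} in Section~\ref{proofeval}.

\subsection{Initialization}
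Put $s=\lfloor N/\Gamma\rfloor$, $\gamma=1/(4\Gamma)$ and
\begin{align}
m=2^{\lfloor s/4\rfloor},\quad M=2m(U+1),\quad\mathcal R=\mathbb Z_M\times\mathbb F_q^\ell .
\end{align}
Then $1/m=O(2^{-\gamma N})$. We regard $\mathcal R$ as a ring with componentwise operations. Its size satisfies
\begin{align}
\beta:=\log|\mathcal R|=b+\log(2m)=O(Nb).
\end{align}

For each $p\in[P]$, the scheme keeps pieces $x_{p,a}\in\mathcal R$, $a\in[N]^d$. After each writing phase they satisfy
\begin{align}\label{inv}
\sum_a x_{p,a}=(c_p,W_p).
\end{align}
Database $n$ stores the pieces with $n\notin\{a_1,\dots,a_d\}$, which take $O(N^{d+1}bP)$ bits. Since $N>d$, every piece is stored somewhere.

The coordinator splits $(0,W_p)$ into $N$ uniformly random summands and places the $j$th at $a=(j,\dots,j)$. All other pieces are zero. This is replicated secret sharing \cite{ISN}: each database sees $N-1$ summands, which are independent and uniform. At the start of every round, the databases set the $\mathbb Z_M$ component of every piece to zero.

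\subsection{Writing Phase}
This phase combines the standard ideas of batch codes \cite{IKOS} and tensor product queries \cite{CGKS}. Take the cells of Lemma~\ref{cells} with $k=Pr$. Identify each cell with a subset of $[\mu]^d$, where $\mu=\lceil\lceil1/r\rceil^{1/d}\rceil$.

User $u$ assigns the points of $X_u$ to distinct cells by (C1). For each cell, it forms vectors $z^{(1)},\dots,z^{(d)}\in\mathcal R^\mu$. If no point is assigned to the cell, they are zero. If $p=(j_1,\dots,j_d)$ is assigned to it, then $z^{(i)}$ is the unit vector at $j_i$, and $z^{(1)}$ is further multiplied by $(1,\Delta_{u,p})$.

The user splits each $z^{(i)}$ into uniformly random summands $z^{(i)}_1,\dots,z^{(i)}_N$, and sends all but the $n$th to database $n$. We have
\begin{align}
z^{(1)}\otimes\dots\otimes z^{(d)}=\sum_{a\in[N]^d}z^{(1)}_{a_1}\otimes\dots\otimes z^{(d)}_{a_d}.
\end{align}
For every point $p$ of the cell, entry $p$ of term $a$ is added to $x_{p,a}$. Each database that stores $x_{p,a}$ can compute this entry.

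Summed over all cells, user $u$ adds $(1,\Delta_{u,p})$ to $\sum_ax_{p,a}$ if $p\in X_u$, and adds zero otherwise. Hence \eqref{inv} holds. The upload consists of $O(N^2\mu Pr\log(2/r))$ elements of $\mathcal R$, which gives the stated $C_W$.

\subsection{Reading Phase}
Suppose first that $b>m$, or that $N$ is below a sufficiently large constant depending on $d$. Assign each piece to one database that stores it. For every $p$, each database sends the sum of its assigned pieces. The reader learns all counts and subpackets from $O(N\beta P)=O(N^2b^2P/m)$ bits, which satisfies \eqref{CR}. From now on, $N$ is large and $b\le m$, so $\beta\le2m$.

\subsubsection{Measurements}
To limit ties, define the score
\begin{align}
\sigma_p=mc_p+(p\bmod m)\in[0,M/2).
\end{align}
For an integer cutoff $0\le\tau\le M/2$, we have $\sigma_p\ge\tau$ exactly when $(\sigma_p-\tau)\bmod M<M/2$. To use a cutoff, the reader splits it into $N$ fresh uniformly random summands in $\mathbb Z_M$ and sends all but the $n$th to database $n$. The $j$th summand is treated as a piece with index $(j,\dots,j)$.

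Let $z\in\mathbb Z_Q$ be a component of $(c_p,W_p)$, where $Q\in\{M,q\}$. Its \emph{digits} are the indicators
\begin{align}
\mathbf 1[(2^jz\bmod Q)\ge Q/2],\qquad0\le j<\lceil\log Q\rceil .
\end{align}
They are the leading binary digits of $z/Q$, so they determine $z$. There are $O(\beta)$ digits for each $p$. A \emph{measurement} is a sum
\begin{align}\label{meas}
F=\sum_{p\in S}\mathbf 1[\sigma_p\ge\tau]\,\chi_p,\qquad|S|\le m,
\end{align}
where $S$ is public and $\chi_p$ is either $1$ or a specified digit of $(c_p,W_p)$.

We check that Lemma~\ref{eval} applies. Let $x_a$ collect the pieces with index $a$ of $\tau$ and of the positions in $S$. Then
\begin{align}
\log|\Omega|\le(m+1)N^d\beta\le4m^2N^d .
\end{align}
The indicator of an interval in $\mathbb Z_Q$ has Fourier coefficients of modulus at most $1/(2|\xi|)$ for $1\le|\xi|\le Q/2$. So the moduli of all its coefficients sum to at most $2+\log Q$.

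Each term of \eqref{meas} is a product of at most two such indicators, evaluated at affine functions of the pieces. Expanding both shows that $F\in\mathcal F_0(N,A)$ with $A=m(2+\beta)^2\le16m^3$. For large $N$, both $4m^2N^d$ and $16m^3$ are at most $2^s$. Thus each measurement can be obtained exactly with $O(N^{d+3})$ bits.

\subsubsection{Finding the cutoff}
Divide $[P]$ into $k_0=\lceil P/m\rceil$ blocks of at most $m$ consecutive positions. One measurement per block gives the size of
\begin{align}
J_\tau=\{p:\sigma_p\ge\tau\}.
\end{align}
By a binary search, padded to exactly $\lceil\log M\rceil$ steps, the reader finds the largest $\tau$ with $|J_\tau|\ge Pr'$. Scores within a block are distinct, so at most $k_0$ positions have score $\tau$. Therefore $|J_\tau|<Pr'+k_0$.

\subsubsection{Downloading the selected subpackets}
The reader shares this $\tau$. Take the cells of Lemma~\ref{cells} with $k=\min\{P,2(Pr'+k_0)\}$. They have size at most $m$, and there are $O(N(Pr'+k_0))$ of them.

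The reader obtains \eqref{meas} for every cell and every choice of $\chi$. Each vector $(\mathbf 1[\sigma_p\ge\tau]\chi_p)_{p\in[P]}$ has fewer than $Pr'+k_0$ ones, so (C2) determines it from its cell sums. The reader thus learns $J_\tau$, and $(c_p,W_p)$ for all $p\in J_\tau$. It outputs the $Pr'$ positions of highest score, with ties broken by index, and their subpackets. This is correct because $\sigma_p\ge\sigma_{p'}$ implies $c_p\ge c_{p'}$.

\subsubsection{Cost and privacy}
There are $O(\beta N(Pr'+k_0))$ measurements in total, and $k_0\le P/m+Pr'$. Sharing the cutoffs takes $O(N^2\beta^2)$ further bits. This gives \eqref{CR}.

A database receives only two kinds of messages, on a fixed schedule: $N-1$ out of $N$ fresh summands, and the messages of Lemma~\ref{eval}. For any fixed initial model and inputs, each message is uniform given all earlier ones. The distribution of $\mathcal V_n^{[T]}$ therefore does not depend on the model or the inputs. This proves Theorem~\ref{ach}, given Lemma~\ref{eval}.

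\subsection{Proof of Lemma~\ref{eval}}\label{proofeval}
We pass from $\mathcal F_0$ to $\mathcal F_d$ one index at a time. Each step replaces $F$ by a list of estimates from the next class. An estimate may be wrong, but it comes with a check function from the same class that detects this.

\begin{lemma}\label{step}
There is an absolute integer constant $C_0\ge2$ with the following property. Let $1\le i\le d$. Let $s\ge1$ be an integer with $\log|\Omega|\le2^s$, and let $v\ge C_0s$. For every real $F\in\mathcal F_{i-1}(v,2^s)$, there are real functions
\begin{align}
\hat F_j,\Phi_j\in\mathcal F_i(v/C_0,2^{C_0s}),\qquad j\in\{0,1\}^{C_0s},
\end{align}
such that, for every $x\in\Omega$:
\begin{itemize}
\item[(a)] the average of $\Phi_j(x)$ over $j$ is at most $1/2$;
\item[(b)] if $\Phi_j(x)<1$, then $|\hat F_j(x)-F(x)|\le1/8$.
\end{itemize}
\end{lemma}

The idea is to write $e(\theta)$ as a product with $\kappa$ selected factors, and to replace each of them by a randomly shifted function that is constant on an arc of length $2\delta$. A factor that lands on this arc can be dropped. Recovering $e(\theta)$ by averaging takes $\exp(O(\delta^3\kappa))$ samples. A sample has too few factors on the arc with probability $\exp(-\Omega(\delta\kappa))$. For small $\delta$, all samples are therefore likely to be good at once. Sampling from an expansion with small total weight goes back to Bruck and Smolensky \cite{BS}.

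\begin{IEEEproof}
Put $\delta=1/32$, $h=32s$ and $\kappa=128h$. We take $C_0\ge8192$, so that $v\ge2\kappa$. We may assume $F\ne0$.

\emph{Step 1: two periodic functions.} Let $\eta$ be the odd function of period $1$ that equals $t$ on $[0,\delta]$, equals $2\delta-t$ on $[\delta,2\delta]$, and vanishes on $[2\delta,1/2]$. Put $f(t)=e(t-\eta(t))$. Then $|f|=1$, and $f=1$ on the \emph{flat arc} $[-\delta,\delta]+\mathbb Z$. Since $\eta$ is odd and $\int_0^1\eta^2=4\delta^3/3$,
\begin{align}
\rho:=\int_0^1f(t)e(-t)\,dt=\int_0^1\cos(2\pi\eta(t))\,dt\ge1-27\delta^3 .
\end{align}
As $\delta^3\kappa=h/256$, we get $\rho^{-\kappa}\le\exp(28h/256)\le2^{h/4}$. For $\varphi$ uniform in $[0,1)$ and any real $t$,
\begin{align}\label{unbiased}
\mathbb E\,[e(\varphi)f(t-\varphi)]=\rho\,e(t).
\end{align}

Let $\psi$ have period $1$, with $\psi(t)=1-\frac12\max\{0,1-|t|/\delta\}$ for $|t|\le1/2$. Then $1/2\le\psi\le1$, $\psi=1$ off the flat arc, and $\int_0^1\psi=1-\delta/2$.

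Both $f-1$ and $\psi$ are periodic and Lipschitz, so their Fourier series converge absolutely. Let $\Lambda\ge1$ be an absolute constant that bounds the sum of the moduli of the Fourier coefficients of each.

\emph{Step 2: one sample.} Write $F$ as in \eqref{class}, and let $A=\sum_j|\alpha_j|\le2^s$. Pick a term $\alpha\,e(\theta)$ with probability $|\alpha|/A$. Here $\theta$ is an $(i-1,V)$-phase with $|V|\ge v$.

Choose disjoint sets $V_1,\dots,V_\kappa\subseteq V$, each of size $\lfloor v/(2\kappa)\rfloor\ge v/(4\kappa)$. Let $V_0$ be the rest of $V$, so $|V_0|\ge v/2$. Write
\begin{align}
\theta=\Theta_0+\Theta_1+\dots+\Theta_\kappa,
\end{align}
where for $g\ge1$, $\Theta_g$ collects the summands with $a_i\in V_g$, and $\Theta_0$ collects all others.

Draw $\varphi_1,\dots,\varphi_\kappa$ independently and uniformly from $[0,1)$. Put $t_g=\Theta_g(x)-\varphi_g$ and
\begin{align}
w(x)&=A\frac{\alpha}{|\alpha|}\rho^{-\kappa}\,e\Big(\Theta_0(x)+\sum_{g=1}^\kappa\varphi_g\Big),\\
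R(x)&=w(x)\prod_{g=1}^\kappa f(t_g),\\
R'(x)&=w(x)\sum_{I\subseteq[\kappa],\ |I|\le\kappa-h}\ \prod_{g\in I}(f(t_g)-1),\label{trunc}\\
Z(x)&=2^h\prod_{g=1}^\kappa\psi(t_g).
\end{align}
By \eqref{unbiased}, $\mathbb ER(x)=F(x)$. Also $|R|\le2^{s+h/4}$, $0\le Z\le2^h$, and
\begin{align}\label{EZ}
\mathbb EZ(x)=2^h(1-\delta/2)^\kappa\le2^h\exp(-2h)\le2^{-h}.
\end{align}

Suppose that $Z(x)<1$. Then at least $h$ of the $t_g$ lie on the flat arc. Every $I$ with $|I|>\kappa-h$ contains one of them, so its product vanishes. The sum in \eqref{trunc} may then be extended to all $I$, and it equals $\prod_gf(t_g)$. Hence
\begin{align}\label{check}
Z(x)<1\quad\Longrightarrow\quad R'(x)=R(x).
\end{align}

\emph{Step 3: $R'$ and $Z$ lie in the next class.} Expand each factor of \eqref{trunc} in its Fourier series. Every resulting term is a constant times $e(\Theta_0+\sum_{g\in I}\nu_g\Theta_g)$, with integers $\nu_g$.

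Let $V'=\bigcup_{g\in[\kappa]\setminus I}V_g$, so $|V'|\ge hv/(4\kappa)=v/512$. No summand of this phase has $a_i\in V'$. Since $V'\subseteq V$, none has any of $a_1,\dots,a_{i-1}$ in $V'$ either. So it is an $(i,V')$-phase, and
\begin{align}
R'\in\mathcal F_i\big(v/512,\ 2^{s+h/4}(1+\Lambda)^\kappa\big).
\end{align}
The expansion of $Z$ involves only $\Theta_1,\dots,\Theta_\kappa$, which are $(i,V_0)$-phases. So $Z\in\mathcal F_i(v/2,2^h\Lambda^\kappa)$.

\emph{Step 4: one estimate.} Take $2^{h-3}$ independent samples. Let $\hat F$ be the real part of the average of their functions $R'$, and let $\Phi$ be the sum of their functions $Z$. Since $h$ and $\kappa$ are fixed multiples of $s$, both lie in $\mathcal F_i(v/C_0,2^{C_0s})$ for a large enough absolute $C_0$.

Let $\mathcal E$ be the event that the average of $\mathrm{Re}\,R(x)$ is within $1/8$ of $F(x)$ for every $x$. By Hoeffding's inequality, $\mathcal E$ fails with probability at most
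\begin{align}
2|\Omega|\exp\Big(-\frac{2^{h-3}}{128\cdot2^{2s+h/2}}\Big)=2|\Omega|\exp(-2^{14s-10})\le\frac12 .
\end{align}
On $\mathcal E$, the pair $(\hat F,\Phi)$ satisfies (b), by \eqref{check}. By \eqref{EZ}, $\mathbb E[\Phi(x)\mid\mathcal E]\le1/4$ for every $x$. Moreover, $0\le\Phi\le2^{2h}$.

\emph{Step 5: the list.} Draw $2^{C_0s}\ge2^{5h}$ independent pairs $(\hat F_j,\Phi_j)$ from the distribution conditioned on $\mathcal E$. All of them satisfy (b). By Hoeffding's inequality, (a) fails at a given $x$ with probability at most $\exp(-2^{h-3})<1/|\Omega|$. Hence some list satisfies (a) for all $x$.
\end{IEEEproof}

The reader can now search the list for an estimate that passes its check. The index of that estimate depends on $x$, so it must be hidden from the databases. For this reason we prove a stronger statement, in which the reader chooses the function privately. Put $\Gamma_d=2$ and $\Gamma_{i-1}=3C_0^2\Gamma_i$.

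\emph{Claim.} Let $0\le i\le d$, let $s\ge1$ be an integer with $\log|\Omega|\le2^s$, and let $\Gamma_is\le v\le N$. Let $(F_y)_{y\in\{0,1\}^s}$ be a public family of real functions in $\mathcal F_i(v,2^s)$. Then a reader holding $y$ can always compute a number within $1/4$ of $F_y(x)$. It uses a fixed schedule of at most $N^{d-i}$ exchanges of $O(N^3)$ bits each. In each exchange, the message to each database is uniform given $x$, $y$ and the earlier exchanges.

Lemma~\ref{eval} follows with $\Gamma=\Gamma_0$: take $i=0$, $v=N$ and $F_y=F$ for all $y$, and round the result. We prove the claim by downward induction on $i$.

\emph{The case $i=d$.} We use polynomial interpolation, as in private information retrieval \cite{CGKS}. Group the terms of $F_y$ by their sets $V$ and take real parts. This gives $F_y=\sum_VF_{y,V}$, where $|V|\ge v>s$ and every database in $V$ can compute $F_{y,V}(x)$ for all $y$.

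Put $z_{y,V}=\lfloor2^{N+2}F_{y,V}(x)\rfloor$. There are at most $2^N$ sets $V$. Hence $2^{-N-2}\sum_Vz_{y,V}$ is within $1/4$ of $F_y(x)$, and $|\sum_Vz_{y,V}|<2^{2N+3}$.

Fix a prime $Q$ between $2^{2N+4}$ and $2^{2N+5}$. Let $z_V$ be the multilinear polynomial over $\mathbb F_Q$ with $z_V(y)=z_{y,V}$ for all $y\in\{0,1\}^s$. The reader draws a uniform $\xi\in\mathbb F_Q^s$ and sends the uniform vector $y+n\xi$ to database $n$.

The polynomial $t\mapsto z_V(y+t\xi)$ has degree at most $s<|V|$. So there are public Lagrange coefficients $\lambda_{V,n}$ with
\begin{align}
z_{y,V}=\sum_{n\in V}\lambda_{V,n}\,z_V(y+n\xi)\pmod Q .
\end{align}
Database $n$ returns the single symbol $\sum_{V\ni n}\lambda_{V,n}z_V(y+n\xi)$. The answers add up to $\sum_Vz_{y,V}$ modulo $Q$, which determines this integer. The exchange takes $O(N^3)$ bits.

\emph{From $i$ to $i-1$.} Put $s'=C_0s$. Apply Lemma~\ref{step} to each $F_y$, obtaining $\hat F_{y,j}$ and $\Phi_{y,j}$ for $j\in\{0,1\}^{s'}$. For a binary string $\pi$ of length at most $s'$, let $\Phi_{y,\pi}$ be the average of $\Phi_{y,j}$ over all $j$ with prefix $\pi$.

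Consider the family of all functions $4s'\Phi_{y,\pi}$ and $4s'\hat F_{y,j}$. It has at most $2^{3s'}$ members, and we pad it with zero functions. All members lie in $\mathcal F_i(v/C_0,2^{3s'})$, and $v/C_0\ge3s'\Gamma_i$. By induction, the reader can privately obtain any $\Phi_{y,\pi}(x)$ or $\hat F_{y,j}(x)$ to within $1/(16s')$.

The reader starts from the empty prefix, whose value is at most $1/2$ by (a). In each of $s'$ steps, it estimates the values of both one-bit extensions and moves to the one with the smaller estimate. The value of a prefix is the average of the values of its extensions, so a step increases the true value by at most $1/(8s')$. The search ends at some $j$ with $\Phi_{y,j}(x)\le5/8<1$.

The reader outputs its estimate of $\hat F_{y,j}(x)$. By (b), the error is at most $1/8+1/16<1/4$. It has made exactly $2s'+1\le N$ calls to the protocol for level $i$, always with the same public family. This proves the claim and Lemma~\ref{eval}. \hfill$\blacksquare$

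At every level, the output is a fixed multiple of the output of the last call. Hence $F(x)$ is determined by the $N$ answers of the final exchange. The databases can send these answers, for the measurements on the cells, to any other user. That user then decodes $J$ and $W_J$ without sending anything.

\section{Proof of the Converse}
In the NOF disjointness problem, there are sets $Y_1,\dots,Y_N\subseteq[P_0]$, and player $n$ sees all of them except $Y_n$. The players write on a common board to decide whether the sets have a common point. Rao and Yehudayoff \cite{RY} proved that every deterministic protocol needs $\Omega(P_0/4^N)$ bits in the worst case, with an absolute implied constant. We turn a scheme into such a protocol, in which player $n$ simulates database $n$.

\subsection{Preliminary Bounds}
Fix the inputs, the key and the reader's randomness, and let the initial model vary. An output $(J,W_J)$ is correct for at most a $q^{-\ell Pr'}$ fraction of the models. The reader has at most $2^{\mathcal D}$ possible outputs. Hence $\mathcal D\ge Pr'\ell\log q$, which gives $C_R\ge r'$ and $\mathcal D\ge Pr'$.

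Put $g=\lfloor1/(4r)\rfloor$ and $P_0=gPr\ge P/8$. We may assume that
\begin{align}\label{assume}
N(2\epsilon+2)<P_0,
\end{align}
since otherwise \eqref{tradeoff} holds for all $c\le1/16$ and $C\ge1$.

\subsection{Encoding the Sets}
Divide the first $4P_0$ positions into four regions, each made of $g$ blocks of $Pr$ positions. The first region is $[P_0]$. Fix the initial model, and let all updates equal a fixed nonzero vector.

For each $n$, \emph{group $n$} consists of $g$ users. Its $j$th user updates the points of $Y_n$ in block $j$ of the first region. It fills its set up to size $Pr$ with the first points of block $j$ of the second region if $n=1$, and of the third region if $n>1$.

Write $U-Ng=gu_1+u_2$ with $0\le u_2<g$. Of the remaining users, $u_1$ update each block of the first region, and one updates each of $u_2$ blocks of the fourth region.

A position $p\in[P_0]$ now has count $u_1+|\{n:p\in Y_n\}|$. Every other position has count at most $N-1$. Therefore, if the sets have a common point, every correct $J$ contains one.

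\subsection{From Leakage to Communication}
Let $G_n$ denote the messages of group $n$ to database $n$. These are the only messages to database $n$ that depend on the set player $n$ cannot see.

Draw $Y_n$ independently in each of $T$ rounds from any fixed distribution, and keep the other sets fixed. Given $K$, the pairs $(Y_n,G_n)$ of different rounds are independent and identically distributed. By \eqref{leakage},
\begin{align}
T\,I(Y_n;G_n|K)&=I(Y_n^{[T]};G_n^{[T]}|K)\\
&\le I(Y_n^{[T]};G_n^{[T]})+H(K)\\
&\le\epsilon T+H(K).
\end{align}
Letting $T\to\infty$ shows that the channel $Y_n\mapsto(K,G_n)$ has capacity at most $\epsilon$.

For a finite channel, the divergence of each row from the capacity-achieving output distribution is at most the capacity \cite[Theorem~4.5.1]{Gal}. Let $\mathsf P_n(\cdot|y,K)$ be the distribution of $G_n$ given $Y_n=y$ and $K$. It follows that there is a distribution $\mathsf Q_n(\cdot|K)$ such that, for every $y$,
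\begin{align}
\mathbb E_K\,D\big(\mathsf P_n(\cdot|y,K)\,\|\,\mathsf Q_n(\cdot|K)\big)\le\epsilon .
\end{align}
Let $\zeta_n(y,K)$ be the $\mathsf Q_n(\cdot|K)$-probability of the support of $\mathsf P_n(\cdot|y,K)$. By the log-sum inequality, the divergence is at least $\log(1/\zeta_n(y,K))$.

We now use a simple form of rejection sampling; compare \cite{HJMR}. A random seed $\omega$ consists of a key $K$ and, for each $n$, an infinite list of independent samples from $\mathsf Q_n(\cdot|K)$. Let $i_n(y,\omega)$ be the index of the first sample in list $n$ that lies in the support of $\mathsf P_n(\cdot|y,K)$. Given $K$, its mean is $1/\zeta_n(y,K)$. By Jensen's inequality, $\mathbb E\log i_n(y,\omega)\le\epsilon$.

An index $i$ has a prefix-free encoding of length $2\lfloor\log i\rfloor+1$. Put
\begin{align}
\lambda_n(y,\omega)=\min\{2\lfloor\log i_n(y,\omega)\rfloor+1,\ P_0\}.
\end{align}
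Its mean is at most $2\epsilon+1$ for every $y$.

Draw independent seeds, their number being a power of two between $P^3$ and $2P^3$. For fixed $n$ and $y$, Hoeffding's inequality shows that the average of $\lambda_n(y,\cdot)$ over the seeds exceeds $2\epsilon+2$ with probability at most $\exp(-2P)$. There are at most $N2^P$ pairs $(n,y)$, and $N\le P$ by \eqref{assume}. So we can fix seeds for which all these averages are at most $2\epsilon+2$.

\subsection{The Deterministic Protocol}
For each $n$, some player other than $n$ makes the announcements that concern $Y_n$.

\subsubsection{Choosing a seed}
The players split the current set of seeds into halves. For each $n$, the sums of $\lambda_n(Y_n,\cdot)$ over both halves are announced. They keep the half with the smaller total over $n$, and repeat. After $O(\log P)$ steps and $O(N\log^2P)$ bits, they have a seed $\omega$ with
\begin{align}
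\sum_n\lambda_n(Y_n,\omega)\le N(2\epsilon+2).
\end{align}
By \eqref{assume}, none of these lengths was truncated. The indices $i_n(Y_n,\omega)$ are announced, using at most $N(2\epsilon+2)$ bits. This makes public a key $K$ and, for each $n$, a value of $G_n$ that has positive probability given $Y_n$ and $K$.

\subsubsection{Completing the writing phase}
Extend $G_n$ to the first tuple, in a fixed order, of all uploads of group $n$ that has positive probability given $Y_n$ and $K$. Every player other than $n$ can compute this tuple.

Fix also, as functions of $K$, values of positive probability for the initial storage, for the uploads of the remaining users, and for all private randomness in the reading phase. Uploads of different users are independent given the inputs and $K$. These choices therefore form a run of the first round that has positive probability.

Player $n$ knows everything that database $n$ has received in this run. The messages from group $n$ are public, and the player can compute those from all other users.

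\subsubsection{Reading}
The players simulate the reading phase on the board, using at most $\mathcal D$ bits. Messages between databases, if allowed, are simulated in the same way. The reader's actions depend only on public data, so all players learn $J$. This set is correct because the scheme never errs.

Player $1$ announces $Y_2\cap J$ with at most $Pr'$ bits. Player $2$ then announces whether $J$ contains a common point, which decides disjointness. By \cite{RY},
\begin{align}
\mathcal D+Pr'+2N\epsilon+O(N\log^2P)\ge\Omega(P_0/4^N).
\end{align}
Since $Pr'\le\mathcal D$ and $P_0\ge P/8$, this proves \eqref{tradeoff} and Theorem~\ref{conv}. \hfill$\blacksquare$

\end{document}
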